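\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\ensuremath{\mathbf{P}}}

\parskip\smallskipamount

\title{Short proofs for the optimal scheduling of energy storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Energy stores of limited rate and capacity must be coordinated if
  they are to make the best of a period of shortfall.  Cruise and
  Zachary solved this scheduling problem for two objectives: expected
  energy unserved (EEU), and, for a known demand, EEU weighted by any
  convex increasing cost.  We prove both theorems in full by one short
  argument, used twice with the roles of stores and times exchanged.
  No multipliers, transforms or auxiliary stores are needed.  The
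  criterion for a demand to be completely satisfiable follows in a few
  further lines.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When generation falls short of demand, a system operator may have to
cover the difference from several stores, with no opportunity to
recharge them.  A store which has been emptied can no longer
contribute its power, and so the way in which the work is shared
affects how much demand is met.  Cruise and Zachary~\cite{CZ} solve
the resulting scheduling problem in two theorems.  The first
\cite[Theorem~2]{CZ} says that \emph{expected energy unserved} (EEU)
is minimised by the greedy \emph{longest residual time first} (LRTF)
policy, whether or not the demand is random.  The second
\cite[Theorem~4]{CZ} says that, for a known demand, every convex
increasing cost of unmet demand is minimised by letting the stores
shave its peaks one after another, in any order.  They also
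characterise the demands which can be met in full
\cite[Theorem~1]{CZ}.

The LRTF policy was studied independently by Evans, Tindemans and
Angeli \cite{ETA1,ETA2,ETA3}, and Zachary \emph{et al.}~\cite{ZTECA}
trace it to earlier work on water management.  The proof of its
optimality in~\cite{CZ} describes how groups of stores coalesce, and
then divides the stores according to whether they empty before the
last loss of load.  The proof in~\cite{ETA3} adds a virtual store,
permits negative energy levels, and divides the stores according to
whether they are eventually depleted.  That in~\cite{ZTECA}
differentiates an energy--power transform and reduces to demands which
can be fully served.  For convex costs, the proof in~\cite{CZ} is
Lagrangian: it carries each store's threshold through all the later
stores, builds from the results two families of multipliers, and
verifies complementary slackness case by case.  An integer analogue of
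that theorem, for $(0,1)$-matrices, is given by Mo \emph{et
  al.}~\cite{MCYQ}.

The present paper obtains both theorems from a single observation.
Each policy draws down some quantity from the top: the residual times
of the stores in one case, and the demands at the various times in the
other.  In doing so it never lets one value overtake another.  Hence
the set on which the quantity \emph{finishes} above a given level has
had first call on the resources throughout, and no other policy can
take more from that set.

For convex costs this argument replaces the whole of the Lagrangian
construction, and it gives the criterion for complete service without
any use of the LRTF policy.  For EEU the saving is smaller, since the
existing proofs are already short and we keep their central idea, the
division of the stores, which is due to~\cite{CZ,ETA3}.  What we
remove there is the apparatus listed above, together with any
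dependence on how ties are resolved.  The use of tight level sets to
certify optimality is familiar from polymatroid theory
(see Fujishige~\cite{Fuj}), but we need no result from that theory or
from the papers cited above.

Section~\ref{sec:model} sets out the model and two elementary bounds.
Section~\ref{sec:eeu} treats EEU, Section~\ref{sec:weighted} treats
weighted EEU, and Section~\ref{sec:profiles} deduces the criterion for
complete service.  Section~\ref{sec:example} gives an example.  We do
not consider the marginal valuation of stores, which is also studied
in~\cite{CZ}.

\section{Model}
\label{sec:model}

We use the model of~\cite{CZ}, which consists of
\begin{compactenum}[(a)]
\item a nonnegative measurable \emph{demand process}
  $(d(t),\,t\in[0,T])$, possibly random;
\item a finite set~$S$ of \emph{stores}, store~$i$ having rate
  constraint $P_i>0$ and initial energy $E_i>0$.
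\end{compactenum}
For $A\subseteq S$ write $P_A=\sum_{i\in A}P_i$, and similarly for
sums of rates.  A \emph{policy}~$q$ is a family of measurable rates
$q_i(t)$, $i\in S$, such that
\begin{equation}
  \label{eq:policy}
  0\le q_i(t)\le P_i,\qquad
  \int_0^T q_i(t)\,dt\le E_i,\qquad
  q_S(t)\le d(t).
\end{equation}
When the demand is random, the rates at time~$t$ may depend only on
the demand up to that time.  Lebesgue measure is denoted by~$m$, and
two processes are regarded as the same if they agree almost
everywhere.  Given a convex nondecreasing function~$w$ on $[0,\infty)$
with $w(0)=0$, the scheduling problem is
\begin{compactitem}
\item[\Pb:] find a policy~$q$ minimising
  $\displaystyle\E\int_0^T w\bigl(d(t)-q_S(t)\bigr)\,dt$.
\end{compactitem}
The objective is the EEU when $w(x)=x$, and is in general a
\emph{weighted} EEU.

By~\eqref{eq:policy}, every policy~$q$ satisfies
\begin{align}
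  q_A(t) &\le \min\bigl(d(t),P_A\bigr)
  && \text{for each time $t$ and set $A$ of stores,}
  \label{eq:boundA}\\
  \int_W q_i(t)\,dt &\le \min\bigl(E_i,P_i\,m(W)\bigr)
  && \text{for each store $i$ and measurable $W\subseteq[0,T]$.}
  \label{eq:boundW}
\end{align}
Each optimality proof below consists in showing that the proposed
policy attains one of these bounds.

\section{Minimisation of EEU}
\label{sec:eeu}

Under a policy~$r$, the \emph{residual time} of store~$i$ at time~$t$
is
\[
  x_i(t)=\frac1{P_i}\Bigl(E_i-\int_0^t r_i(u)\,du\Bigr)\ge0 .
\]
The \emph{greedy LRTF policy} calls on the nonempty stores in
decreasing order of their current residual times, until either the
demand is met or all of them are at full rate.  Stores with equal
residual times run at the same fraction of their full rates.  To prove
optimality we need only the following part of this definition:
\begin{equation}
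  \label{eq:rule}
  \begin{gathered}
    \text{if $x_i(t)>0$ and $r_i(t)<P_i$, then $r_S(t)=d(t)$,}\\
    \text{and $r_j(t)=0$ for every $j$ with $x_j(t)<x_i(t)$.}
  \end{gathered}
\end{equation}
That the policy exists, is unique and uses no knowledge of future
demand is verified in Remark~\ref{rem:unique}.

\begin{theorem}[{\cite[Theorem~2]{CZ}}]
  \label{thm:eeu}
  The greedy LRTF policy minimises the unserved energy over $[0,T]$
  for every realisation of the demand.  It therefore minimises EEU,
  both for deterministic and for stochastic demand.
\end{theorem}

\begin{proof}
  Fix the realisation.  When $x_i(t)>x_j(t)$, the rule~\eqref{eq:rule}
  gives $r_i(t)=P_i$ or $r_j(t)=0$.  So the continuous function
  $x_i-x_j$ cannot increase while it is positive, and if it is
  positive at time~$T$ then it is positive throughout.

  Let $c\ge0$ and $A=\{i: x_i(T)>c\}$.  At every time, then, the
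  stores in~$A$ are nonempty and have longer residual times than all
  the others.  By~\eqref{eq:rule}, either they are all at full rate or
  they alone meet the demand.  Thus, by~\eqref{eq:boundA}, for any
  policy~$q$,
  \begin{equation}
    \label{eq:tightA}
    r_A(t)=\min\bigl(d(t),P_A\bigr)\ge q_A(t),\qquad t\in[0,T].
  \end{equation}
  Take $c=0$.  Then $r$ draws at least as much energy as~$q$ from the
  stores in~$A$, and it empties all the rest.
\end{proof}

\begin{remark}
  \label{rem:unique}
  The existence and uniqueness of the policy are stated without proof
  in~\cite{CZ,ZTECA}.  We supply the details.

  For existence, let $G_1,G_2,\dots$ be the groups of nonempty stores
  with equal residual times, longest first.  Run each store of~$G_h$
  at the fraction
  \[
    \min\bigl(1,\,(d(t)-P_{G_1}-\dots-P_{G_{h-1}})^+/P_{G_h}\bigr)
  \]
  of its full rate, until two groups meet or one empties; then regroup
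  and repeat.  Within each stage the groups and their order are the
  current ones, so this is the greedy LRTF policy.  Each regrouping
  reduces the number of groups, so time~$T$ is reached in finitely
  many stages.  Only past and present demand is used.

  For uniqueness, let $r$ and $\tilde r$ both satisfy~\eqref{eq:rule},
  and let $A$ and $\tilde A$ be their sets for the same level~$c$.
  Integrating~\eqref{eq:tightA} for each policy against the other
  gives
  \[
    \sum_{i\in A}P_i\bigl(x_i(T)-\tilde x_i(T)\bigr)
    +\sum_{i\in\tilde A}P_i\bigl(\tilde x_i(T)-x_i(T)\bigr)\le0 .
  \]
  The terms from $A\cap\tilde A$ cancel and all the others are
  strictly positive.  So $A=\tilde A$ for every $c\ge0$, that is,
  $x_i(T)=\tilde x_i(T)$ for all~$i$.  The same holds with any earlier
  time in place of~$T$, and hence $r=\tilde r$.
\end{remark}

\section{Minimisation of weighted EEU}
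\label{sec:weighted}

Now let $w$ be general and the demand deterministic.  Number the
stores $1,\dots,n$ in any order, and put $d_0=d$.  The
\emph{sequential policy} of~\cite{CZ} is defined, for $i=1,\dots,n$ in
turn, by
\begin{equation}
  \label{eq:shave}
  r_i(t)=\min\bigl(P_i,\,(d_{i-1}(t)-k_i)^+\bigr),\qquad
  d_i(t)=d_{i-1}(t)-r_i(t),
\end{equation}
where $k_i\ge0$ is the least threshold for which
$\int_0^T r_i(t)\,dt\le E_i$.  By bounded convergence this integral is
continuous in the threshold and tends to zero as the threshold grows.
So $k_i$ exists, and \emph{store~$i$ is emptied whenever $k_i>0$}.
From~\eqref{eq:shave},
\begin{equation}
  \label{eq:sides}
  r_i(t)<P_i\ \Rightarrow\ d_i(t)\le k_i,\qquad\quad
  r_i(t)>0\ \Rightarrow\ d_i(t)\ge k_i .
\end{equation}
Also $d_i=\max\bigl(d_{i-1}-P_i,\,\min(d_{i-1},k_i)\bigr)$ is a
nonnegative nondecreasing function of~$d_{i-1}$.  Hence the final
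residual demand $d_n=d-r_S$ is a nondecreasing function of each~$d_i$.

\begin{theorem}[{\cite[Theorem~4]{CZ}}]
  \label{thm:weighted}
  For deterministic demand, the sequential policy solves the
  problem~\Pb\ for every convex nondecreasing~$w$ with $w(0)=0$.  Its
  total rate process~$r_S$ is the same for every ordering of the
  stores.
\end{theorem}

\begin{proof}
  Let $c\ge0$ and $W=\{t: d_n(t)>c\}$.  We claim that every store
  attains the bound~\eqref{eq:boundW}:
  \begin{equation}
    \label{eq:tightW}
    \int_W r_i(t)\,dt=\min\bigl(E_i,P_i\,m(W)\bigr).
  \end{equation}
  This is clear if $r_i=P_i$ throughout~$W$.  Otherwise choose
  $t\in W$ with $r_i(t)<P_i$.  By~\eqref{eq:sides},
  $k_i\ge d_i(t)\ge d_n(t)>0$, so the store is emptied.  At any
  time~$u$ at which it is used, $d_i(u)\ge k_i\ge d_i(t)$, and
  therefore $d_n(u)\ge d_n(t)>c$.  So all of its energy is delivered
  within~$W$, which proves~\eqref{eq:tightW}.

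  Now let $e=d-q_S$ be the residual demand under any policy~$q$.  The
  difference $d_n-e=q_S-r_S$ is bounded, and, by~\eqref{eq:boundW}
  and~\eqref{eq:tightW},
  \begin{equation}
    \label{eq:compare}
    \int_W(d_n-e)\,dt\le0 .
  \end{equation}
  Hence
  \[
    \int_0^T(d_n-c)^+\,dt=\int_W(d_n-c)\,dt
    \le\int_W(e-c)\,dt\le\int_0^T(e-c)^+\,dt .
  \]
  This is optimality for the cost $(x-c)^+$.  Optimality for~$w$
  follows by integrating over~$c$, since
  $w(x)=\int_{[0,\infty)}(x-c)^+\,\mu(dc)$, where $\mu$ is the
  nonnegative measure for which $\mu([0,c])$ is the right derivative
  of~$w$ at~$c$.

  Finally, suppose that $e$ comes from another ordering of the stores,
  and let $\tilde W=\{t:e(t)>c\}$.  Adding~\eqref{eq:compare} to its
  counterpart for that ordering gives
  $\int_{W\triangle\tilde W}|d_n-e|\,dt\le0$.  The integrand is
  strictly positive, so $W\triangle\tilde W$ is null.  Letting $c$ run
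  through the nonnegative rationals shows that $d_n=e$ almost
  everywhere.
\end{proof}

\begin{remark}
  The two proofs correspond under the exchange of stores and times.
  The final residual time $x_i(T)$ corresponds to the final residual
  demand $d_n(t)$, the set~$A$ to the set~$W$, and~\eqref{eq:tightA}
  to~\eqref{eq:tightW}.  The uniqueness of the LRTF policy corresponds
  to the irrelevance of the ordering of the stores.  The policies
  themselves correspond too: Evans \emph{et
    al.}~\cite[Lemma~VI.1]{ETA3} show that, over an interval of
  constant demand, the LRTF policy acts on the residual times by a
  threshold map of the form~\eqref{eq:shave}.
\end{remark}

\section{Storage and demand profiles}
\label{sec:profiles}

The \emph{demand profile}~$d^*$ is the nonincreasing rearrangement
of~$d$ on $[0,T]$, and the \emph{storage profile} is
$s(t)=\sum_{i\colon E_i/P_i\ge t}P_i$.  Their integrals are
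\begin{equation}
  \label{eq:profiles}
  \int_0^t d^*(u)\,du=\max_{m(W)=t}\int_W d(u)\,du,\qquad
  \int_0^t s(u)\,du=\sum_{i\in S}\min(E_i,P_it),
\end{equation}
where the maximum is attained by taking for~$W$ the times of highest
demand.

The second assertion of the next theorem is \cite[Theorem~1]{CZ}.
Both assertions were obtained, in terms of the energy--power
transform, by Evans \emph{et al.}~\cite{ETA2,ETA3}.  The criterion is
a relative of those of Lorentz~\cite{Lor}, Gale~\cite{Gale} and
Ryser~\cite{Ryser} for sets and matrices with prescribed marginals.

\begin{theorem}
  \label{thm:profiles}
  For a given demand process, the least possible unserved energy is
  \[
    \max_{0\le t\le T}\int_0^t\bigl(d^*(u)-s(u)\bigr)\,du .
  \]
  In particular, the demand can be met in full if and only if
  $\int_0^t s(u)\,du\ge\int_0^t d^*(u)\,du$ for all $t\in[0,T]$.
\end{theorem}

\begin{proof}
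  By~\eqref{eq:boundW}, for every policy~$q$ and every measurable~$W$,
  \[
    \int_0^T(d-q_S)\,dt\ge
    \int_W d\,dt-\sum_{i\in S}\min\bigl(E_i,P_i\,m(W)\bigr).
  \]
  By~\eqref{eq:tightW}, equality holds for the sequential policy and
  $W=\{t:d_n(t)>0\}$.  So the least unserved energy is the maximum
  over~$W$ of the right side, which~\eqref{eq:profiles} puts in the
  stated form.
\end{proof}

\section{Example}
\label{sec:example}

Let $T=3$, and let the demand take the values $(2,4,\frac12)$ on the
three unit intervals.  Take two stores, with $(P_1,E_1)=(1,3)$ and
$(P_2,E_2)=(2,2)$.

The greedy LRTF policy empties store~2 at time~$\frac32$ and leaves
half a unit of energy in store~1.  Thus $A=\{1\}$ for $c=0$, and
store~1 runs at the rate $\min(d(t),1)$ throughout, as
in~\eqref{eq:tightA}.  The residual demand is~$1$ on $[1,\frac32)$,
is~$3$ on $[\frac32,2)$, and is zero elsewhere, so that $2$ units of
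energy are unserved.

The sequential policy has thresholds $0$ and $1$ when store~1 is taken
first, and $2$ and $0$ when store~2 is taken first.  In both cases the
residual demand is $(1,1,0)$, so that $W=[0,2)$ for $c=0$.  Within
this set store~1 is at full rate and store~2 gives up all its energy,
as in~\eqref{eq:tightW}.  The unserved energy is again~$2$, which is
the value given by Theorem~\ref{thm:profiles} at $t=2$.  For the cost
$w(x)=x^2$, however, the sequential policy incurs~$2$ and the greedy
policy incurs~$5$.

\end{document}
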